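\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cd}{\mathcal{C}^{\perp}}
\newcommand{\Hull}{\mathrm{Hull}(\mathcal{C})}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\code}[1]{(\!(#1)\!)}

\begin{document}
\title{Failure of the quantum Singleton bound for\\ nonadditive qubit subsystem codes}
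\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subsystem code on $n$ qubits protects $k$ logical qubits and leaves a gauge
system of dimension $R$ unprotected. The Singleton bound for these codes says
that distance $d$ requires redundancy $n-k-\log_2R\ge2(d-1)$. Klappenecker and
Sarvepalli proved it in 2007 for linear codes, hence for all qubit stabilizer
codes, and conjectured it in general. We show that nonadditive qubit codes
violate it, already on eight qubits, and that no constant fraction of it
survives. When $k$ and $d$ are at most a small constant times $n$, redundancy
$O\bigl(d(k/n)^{1/4}+d(d/n)^{1/3}\bigr)$ suffices. For $d\ge3$ the least
redundancy is $o(d)$ if and only if $k+d=o(n)$. For one logical qubit and $d$
between $n^{1/3}$ and a small constant times $n$, it lies between constant
multiples of $d^{3/2}n^{-1/2}$ and $d^{4/3}n^{-1/3}$. The latter is the exact
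order among codes that are unions of Pauli translates of a stabilizer code.
We also treat entanglement assistance, with the pairs counted in the
redundancy. With $k$ pairs, and $k$ and $d$ at most a small constant times $n$,
the least redundancy has order $k+d^2/n$. For fixed $k$ and bounded redundancy,
$k$ pairs allow distance of order $n^{1/2}$, while fewer pairs allow only
$O(n^{1/3})$.
\end{abstract}

\section{Introduction}

The quantum Singleton bound charges two qubits of redundancy for every
erasure that a code corrects~\cite{KL,Rains}. Two extensions of the coding
model change the accounting. An entanglement-assisted code consumes $c$ pairs
shared with the receiver~\cite{BDH}. A subsystem code has a gauge system of
dimension $R$, which may start in any state and need not be
recovered~\cite{KLP,Poulin}. With both~\cite{HDB}, the natural form of the
bound for qubits is
\begin{equation}\label{eq:singleton}
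  2(d-1)\le n+c-k-\log_2R .
\end{equation}

The case $R=1$ is the bound of Brun, Devetak and Hsieh. It holds for all codes
with $d-1\le n/2$~\cite{GHW} and can fail at larger distance~\cite{Grassl}.
Baek, Won and Kim~\cite{BWK} recently determined for linear stabilizer codes
when it holds and bounded its violation. They showed that linearity is
essential to their result and asked whether nonadditive codes can go further.

The case $c=0$ is the subsystem Singleton bound. It holds for pure stabilizer
codes~\cite{AKS}. Klappenecker and Sarvepalli proved it for all linear
stabilizer codes and conjectured it for arbitrary subsystem
codes~\cite{KS,Sarvepalli}. The two cases concern the same object. A space of
Pauli operators defines both an assisted code and a subsystem code, and the
second is what remains of the first when the receiver's halves of the pairs
are lost. Baek, Won and Kim bound the dimension of the hull of this space from
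above, and Klappenecker and Sarvepalli bound it from below.

Over composite alphabets, the device of splitting each qudit into two
factors, used in~\cite{BWK}, also breaks the subsystem bound. Attaching an idle
gauge qubit to each position of the $[\![4,2,2]\!]$ code gives a code of
dimension $4\cdot16$ on four ququarts, where the conjecture allows $4^2$. This
only changes the unit in which redundancy is counted, and it is not available
for qubits. We therefore ask: \emph{Does the bound hold for all qubit codes?
Must the redundancy at least grow in proportion to the distance?}

The answer to both questions is no. Our codes keep most of the syndrome spaces
of a stabilizer code and treat the syndrome as part of the gauge. For the
Bacon--Shor code the logical operators are then majority votes, and almost
every syndrome gives a clear majority. Concatenation and a random partition
extend this to all small rates and relative distances. We also prove lower
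bounds for arbitrary qubit codes. For $d\ge3$ they identify exactly when the
redundancy can be a vanishing fraction of the distance, and they show that the
problem changes when the number of pairs reaches $k$. They do not fix the
exponent for unassisted codes, where a gap between $4/3$ and $3/2$ remains.
All our codes have a gauge system, so they do not settle the question
of~\cite{BWK} for $R=1$.

Several ingredients are known. Unions of translates of a stabilizer code go
back to Grassl and Beth~\cite{GrasslBeth}, and they have been combined with
gauge qubits in~\cite{SHB,DKV}. There the translate carries protected
information, whereas here it is unprotected. Logical operators corrected by a
decoder appear in the study of thermal memories~\cite{AHHH}, and the optimality
of majority for two distant sets of strings is Harper's theorem~\cite{Harper}.
The random partition follows~\cite{KORW,AlonKlartag}. The lower bounds use
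Talagrand's isoperimetric inequality~\cite{Talagrand}, influences of
operators~\cite{MO}, and the quantum form of Marton's transportation
argument~\cite{DMTL}.

Section~\ref{sec:codes} defines the codes. Section~\ref{sec:main} states the
results for $c=0$, $c<k$ and $c=k$, and Sec.~\ref{sec:impl} reads them as
statements about pure ancillas. Appendix~\ref{app:prelim} collects the common
tools, Appendix~\ref{app:proofs} gives the proofs, and Appendix~\ref{app:ex}
lists examples.

\section{Subsystem codes}\label{sec:codes}

Logarithms are binary, and the constants in $O$, $\Omega$ and $\Theta$ are
absolute. Let $k\ge1$, $R\ge1$, $c\ge0$ and $d\ge2$ be integers. An encoder is an
isometry $U\colon\CC^{2^k}\otimes\CC^R\otimes\CC^{2^c}\to(\CC^2)^{\otimes n}$. Its
last input is the sender's half of the state $\Phi$ of $c$ Bell pairs. Put
$V(\psi\otimes g)=(U\otimes I)(\psi\otimes g\otimes\Phi)$. This is an
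$\code{n,2^k,R,d;c}$ code if
\begin{equation}\label{eq:KL}
  V^\dagger EV=I\otimes g_E
\end{equation}
for every Pauli operator $E$ of weight less than $d$ on the sender's qubits,
with some operator $g_E$ on $\CC^R$. Equation~\eqref{eq:KL} is the usual
condition of operator error correction~\cite{KLP,NielsenPoulin}. It allows the
correction of $d-1$ erasures, or of $t=\lfloor(d-1)/2\rfloor$ errors. We omit $c$
from the notation when it is zero.

The \emph{redundancy} and the \emph{violation} of the code are
\[
  \rho=n+c-k-\log R,\qquad \Delta=2(d-1)-\rho ,
\]
so that~\eqref{eq:singleton} reads $\Delta\le0$. Since $U$ is an isometry,
$\rho\ge2c$. In particular $\Delta\le2(d-1)$ always. We write $\rmin(n,k,d;c)$ for
the least redundancy over all $R$ and all encoders.

For a stabilizer code, $\rho$ is the number of syndrome bits. With $c=0$ it is at
least $2(d-1)$~\cite{KS}, and for any $c$ it is at least $d-1$. Indeed, having
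trivial syndrome and anticommuting with a fixed logical operator is a solvable
system of $\rho+1$ linear equations for an error, so it has a solution of weight
at most $\rho+1$.

Our unassisted codes have the following form. Write $E_v$ for the Pauli operator
of $v\in\F_2^{2n}$, $\wt(v)$ for its weight and $\langle\cdot,\cdot\rangle$ for the
symplectic form. For a subspace $\Cc\le\F_2^{2n}$ let
\[
  \Hull=\Cc\cap\Cd,\qquad \Nn=\Cc+\Cd,\qquad \Ll=\Nn\setminus\Cc ,
\]
and let $\dim\Nn/\Cc=2k$ and $\dim\Cc/\Hull=2r$. Then $\Cc$ is the gauge group of a
stabilizer subsystem code $V_0$ with $k$ logical qubits, $r$ gauge qubits and
stabilizer $\Hull$~\cite{Poulin}. The operator $V_0^\dagger E_vV_0$ vanishes for
$v\notin\Nn$. For $v\in\Nn$ it is a logical Pauli operator tensored with a gauge
unitary, and the logical factor is nontrivial exactly for $v\in\Ll$.

For a nonempty set $A\subseteq\F_2^{2n}$ with $A+\Cc=A$ define
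\[
  d(A)=\min\{\wt(a+a'+v)\mid a,a'\in A,\ v\in\Ll\}.
\]
If $d(A)\ge1$, the \emph{union code} of $A$ is
$V(\psi\otimes g\otimes|a\rangle)=E_aV_0(\psi\otimes g)$, where $a$ runs over
representatives of $A/\Cc$ and $|a\rangle$ belongs to the gauge system.

\begin{lemma}[Union codes]\label{lem:union}
Let $d(A)\ge1$. Then $V$ is an isometry, it satisfies~\eqref{eq:KL} if and only if
$d\le d(A)$, and $2^{-\rho}=4^k|A|/4^n$.
\end{lemma}

\section{Violation of the Singleton bound}\label{sec:main}

Table~\ref{tab:summary} lists the results. The symbol $\varepsilon_0$ denotes a
sufficiently small positive absolute constant.

\begin{table}[htbp]
\centering
\caption{The least redundancy of qubit codes by case.}
\label{tab:summary}
\begin{tabular}{lllll}
\toprule
Case & Codes & Range & Least $\rho$ & By\\
\midrule
$c=0$ & stabilizer & all & $\ge2(d-1)$ & \cite{KS}\\
 & union & $k,d\le\varepsilon_0n$ & $O\bigl(d(k/n)^{1/4}+d(d/n)^{1/3}\bigr)$ & Thm.~\ref{thm:upper}\\
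 & union & $d\ge3$ & $\Omega\bigl(d(d/n)^{1/3}\bigr)$ & Thm.~\ref{thm:unionlower}\\
 & all & $d\ge3$ & $\Omega\bigl(d(k/n)^{1/2}\bigr)$ & Thm.~\ref{thm:lower}\\
 & all & $d\ge\max(3,n^{1/3})$ & $\Omega\bigl(d(d/n)^{1/2}\bigr)$ & Thm.~\ref{thm:lower}\\
$c<k$ & all & all & $\ge d/(16n^{1/3})-1$ & Thm.~\ref{thm:few}\\
$c=k$ & all & $k,d\le\varepsilon_0n$ & $\Theta(k+d^2/n)$ & Thm.~\ref{thm:ea}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The case \texorpdfstring{$c=0$}{c = 0}}

\subsubsection{Codes violating the bound}

Arrange $n=ab$ qubits in $a$ rows and $b$ columns. Let $\bar X_i$ act as $X$ on
row $i$ and $\bar Z_j$ as $Z$ on column $j$. These are the logical operators of
the Bacon--Shor code~\cite{Bacon}. Every $\bar X_i$ anticommutes with every
$\bar Z_j$, so the sums
\[
  M_X=\bar X_1+\dots+\bar X_a,\qquad M_Z=\bar Z_1+\dots+\bar Z_b
\]
anticommute. On the subspace where $|M_X|\ge d$ and $|M_Z|\ge d$, their signs
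define a qubit. An error on one qubit moves each sum by at most two, so fewer
than $d$ errors cannot reverse a sign within this subspace. Write $Y_b$ for a sum
of $b$ independent uniform signs.

\begin{proposition}[Majority codes]\label{prop:maj}
For $a,b\ge d$ there is a union code $\code{ab,2,R,d}$ with
\[
  2^{-\rho}=\Pr(|Y_a|\ge d)\,\Pr(|Y_b|\ge d).
\]
If $a=b$ and $d\le n^{1/4}$, then $2^{-\rho}\ge(1-dn^{-1/4})^2$.
\end{proposition}

A code of growing distance can thus fill almost the whole Hilbert space.

The choice $a=2$, $b=4$, $d=2$ already refutes the conjecture and can be checked
by hand. For $i\in\F_2$ and $x,z\in\F_2^4$ let
\[
  |i;x,z\rangle=\tfrac1{\sqrt2}\,(I+X^{\otimes8})\,|x\rangle\,|x+z+i\mathbf 1\rangle ,
\]
where $\mathbf 1=1111$, $x$ is taken modulo $\mathbf 1$, and $z$ has weight at most
one. These $2\cdot8\cdot5$ states are orthonormal. The logical label is $i$ and the
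gauge label is $(x,z)$. A single $Y$ or $Z$ anticommutes with $X^{\otimes8}$ and is
detected. A single $X$ changes one bit of $z$, and possibly one of $x$, in the
same way for both values of $i$. If the new $z$ has weight two, the result is
orthogonal to the code. Otherwise only the gauge label has changed. This is an
$\code{8,2,40,2}$ code, while~\eqref{eq:singleton} allows $R\le32$.

\begin{theorem}[Codes of small redundancy]\label{thm:upper}
For all $1\le k\le\varepsilon_0n$ and $2\le d\le\varepsilon_0n$ there is a union code
$\code{n,2^k,R,d}$ with
\[
  \rho=O\bigl(d\,(k/n)^{1/4}+d\,(d/n)^{1/3}\bigr).
\]
\end{theorem}

The proof (Appendix~\ref{app:upper}) has two steps. A majority code of distance
$h$ on $16h^4$ qubits has bounded redundancy. Placing $m$ of them under a good
outer code gives distance of order $mh$ at redundancy $O(m)$. A random partition
then lowers the distance to $d$ and lowers the redundancy in proportion.

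\subsubsection{Upper bound on the violation}

\begin{theorem}[Redundancy of arbitrary codes]\label{thm:lower}
Every $\code{n,2^k,R,d}$ code with $d\ge3$ has $\rho=\Omega\bigl(d\sqrt{k/n}\bigr)$. If
also $d\ge n^{1/3}$, then $\rho=\Omega\bigl(d\sqrt{d/n}\bigr)$.
\end{theorem}

Both bounds (Appendix~\ref{app:lower}) come from the spaces reached from the code
by at most $j$ errors. When $\rho$ is small, these spaces grow slowly with $j$.
Isoperimetry limits how slow the growth can be, which gives the first bound.
Slow growth also yields a version of a logical operator that nearly commutes with
each single-qubit error. Its Pauli expansion must then contain terms of low
weight, and the distance forbids these.

\begin{corollary}[Largest violation]\label{cor:max}
Let $c=0$.
(i) The bound~\eqref{eq:singleton} is violated at every $(n,k,d)$ with $k\ge1$ and
$d\ge2$ for which $k/n$ and $d/n$ are below a positive absolute constant.
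(ii) Along any sequence of parameters with $d\ge3$, the largest violation is
$(1-o(1))\,2(d-1)$, that is $\rmin=o(d)$, if and only if $k+d=o(n)$.
\end{corollary}

At small positive rate and relative distance, Theorem~\ref{thm:upper} gives
$\rho\le d/2$. These codes therefore have $\Omega(n)$ more gauge qubits than any
stabilizer code with the same $n$, $k$ and $d$.

\subsubsection{Union codes}

\begin{theorem}[Redundancy of union codes]\label{thm:unionlower}
Every union code $\code{n,2^k,R,d}$ with $d\ge3$ has $\rho=\Omega(d^{4/3}n^{-1/3})$.
Hence for $3\le d\le\varepsilon_0n$ and $1\le k\le d^{4/3}n^{-1/3}$ the least redundancy
of a union code is $\Theta(d^{4/3}n^{-1/3})$.
\end{theorem}

For a union code, the low-weight terms found above lie in $\Ll$. A second use of
isoperimetry, on the support of one of them, improves the exponent
(Appendix~\ref{app:unionlower}).

\subsection{The case \texorpdfstring{$c<k$}{c < k}}

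At bounded redundancy, Theorem~\ref{thm:lower} limits unassisted codes to distance
$O(n^{1/3})$. This limit persists as long as there are fewer pairs than logical
qubits.

\begin{theorem}[Fewer than $k$ pairs]\label{thm:few}
Every $\code{n,2^k,R,d;c}$ code with $c<k$ has $d\le16(1+\rho)\,n^{1/3}$.
\end{theorem}

Logical operators may now have low weight on the sender's qubits, because they
can also act on the receiver's. The proof (Appendix~\ref{app:few}) shows that the
$4^c$ Pauli operators of the receiver cannot account for all $4^k$ logical ones.

\subsection{The case \texorpdfstring{$c=k$}{c = k}}

With $k$ pairs the logical qubits can be teleported, as in~\cite{Grassl}, and
only the classical outcome needs protection. Here our bounds match for arbitrary
encoders.

\begin{theorem}[Least redundancy with $k$ pairs]\label{thm:ea}
Every $\code{n,2^k,R,d;c}$ code has $d^2\le6n(1+\rho)$. For $1\le k\le\varepsilon_0n$ and
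$2\le d\le\varepsilon_0n$,
\[
  \rmin(n,k,d;k)=\Theta(k+d^2/n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:ea}.

\section{Implications for ancillas and entanglement}\label{sec:impl}

Without assistance, the redundancy measures the purity that the encoder needs. Its
$n-k$ ancilla qubits may be in any state on a subspace that fills a fraction
$2^{-\rho}$ of their space. A stabilizer encoder needs $2(d-1)$ pure ancillas. When
$\rho$ tends to zero, none are needed, at the price of a small probability of
failure.

\begin{corollary}[Maximally mixed ancillas]\label{cor:mixed}
An $\code{n,2^k,R,d}$ code gives a unitary $W$ on $n$ qubits with the following
property. Apply $W$ to a state $\psi$ of $k$ qubits and $n-k$ maximally mixed qubits,
then any channel whose Kraus operators are combinations of Pauli operators of
weight at most $t$, and then $W^\dagger$. The first $k$ qubits have fidelity at least
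$2^{-\rho}$ with $\psi$.
\end{corollary}

By Proposition~\ref{prop:maj}, one qubit can be protected in this way against
$o(n^{1/4})$ errors, with fidelity tending to one. No measurement or fresh qubit is
used. Error correction with partly mixed ancillas was studied for short codes
in~\cite{CML}.

The results also give an exact entanglement cost in one regime. Fix $k$, and ask
for bounded redundancy at a distance $d$ with $d/n^{1/3}\to\infty$ and $d=O(\sqrt n)$.
By Theorems~\ref{thm:few} and~\ref{thm:ea}, the least number of pairs is exactly $k$.
If $d/\sqrt n\to\infty$, no number of pairs suffices. A stabilizer code of bounded
redundancy has bounded distance, whatever the number of pairs.

\section{Concluding remarks}

The subsystem Singleton bound for qubits depends on the stabilizer structure.
Without it, the redundancy per unit of distance can be made to vanish whenever the
rate and the relative distance do, and for $d\ge3$ only then.

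The exact order for arbitrary unassisted codes remains open. For one logical qubit
at small relative distance $\delta$, the least value of $\rho/n$ lies between constant
multiples of $\delta^{3/2}$ and $\delta^{4/3}$. At bounded redundancy the largest distance
lies between the orders $n^{1/4}$ and $n^{1/3}$. By Theorem~\ref{thm:unionlower}, a better
construction cannot be a union code. We also do not know the right exponent of
$k/n$, or whether fewer than eight qubits admit a violation.

\appendix

\section{Notation and preliminaries}\label{app:prelim}

We write $K=2^k$, and $\|\cdot\|$ is the Hilbert--Schmidt norm. For $d\ge3$ we have
$t\ge d/4$. For a subspace $\mathcal S$ of the space of all $n+c$ qubits, $\mathcal S^{+j}$ is
the span of the spaces $E\mathcal S$, where $E$ runs over the Pauli operators of weight
at most $j$ on the sender's qubits. For a subset $B$ of $\{0,1\}^\ell$ or of
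$\F_2^{2n}$, $B^{+j}$ is its neighborhood of radius $j$, in the Hamming metric or the
metric $\wt$, and $\mu(B)$ is its density.

Let $\Qq$ be the image of $V$. Fix a logical unit vector $\psi_0$ and put
\[
  \Gg_j=V(\psi_0\otimes\CC^R)^{+j},\qquad R_j=\dim\Gg_j,\qquad N_j=R_j-R_{j-1},
\]
with $N_0=R_0=R$. \emph{Layer} $j$ is the orthogonal complement of $\Gg_{j-1}$ in
$\Gg_j$. A single-qubit Pauli operator is Hermitian and maps $\Gg_j$ into $\Gg_{j+1}$,
so it connects only equal or adjacent layers. The next lemma is the standard
subsystem picture of correctable errors~\cite{KLV}.

\begin{lemma}[Neighborhoods of a code]\label{lem:nbhd}
There is a unitary identification $\Qq^{+t}=\CC^K\otimes\Gg_t$ under which
$\Qq^{+j}=\CC^K\otimes\Gg_j$ for $j\le t$. In particular $R_t\le2^\rho R$. Let $E$ be a Pauli
operator on the sender's qubits.
(i) If $j+\wt E\le t$, then $E(\psi\otimes g)=\psi\otimes Eg$ for $g\in\Gg_j$.
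(ii) If $2j+\wt E<d$, the compression of $E$ to $\Qq^{+j}$ acts trivially on $\CC^K$.
\end{lemma}

\begin{proof}
For $\wt E\le t$ send $EV(\psi\otimes g)$ to $\psi\otimes EV(\psi_0\otimes g)$. This preserves
inner products, by~\eqref{eq:KL} for products of two such operators. It therefore
extends to the required unitary, and (i) holds by construction. Part (ii)
is~\eqref{eq:KL} for $E_1^\dagger EE_2$ with $E_1,E_2$ of weight at most $j$. Finally
$KR_t\le2^{n+c}=2^\rho KR$.
\end{proof}

Expand an operator as $F=\sum_vE_v\otimes F_v$, with $F_v$ on the receiver's qubits.
Its \emph{mean weight} is $\bar w(F)=\sum_v\wt(v)\|F_v\|^2/\sum_v\|F_v\|^2$.

\begin{lemma}[Smoothed logical operators]\label{lem:smooth}
Let $1\le e\le t$ and $f_0\ge f_1\ge\dots\ge f_e=0$ with $f_0>0$. Let $G$ act as $f_j$ on
layer $j$ for $j\le e$ and as zero elsewhere. For a Hermitian logical Pauli operator
$P$ let $F=P\otimes G$, extended by zero outside $\Qq^{+t}$. Then
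\begin{equation}\label{eq:dirichlet}
  \bar w(F)\le\frac{3n}{4}\cdot
  \frac{\sum_{j=1}^e(f_{j-1}-f_j)^2N_j}{\sum_{j=0}^ef_j^2N_j}.
\end{equation}
For a suitable choice of the $f_j$,
\begin{equation}\label{eq:weight}
  \bar w(F)\le27\,n\max(\rho,\rho^2)/e^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ run over the $3n$ single-qubit Pauli operators of the sender. Exactly
$2\wt(v)$ of them anticommute with $E_v$, so
$\sum_\sigma\|[\sigma,F]\|^2=8\,\bar w(F)\|F\|^2$. The range of $G$ lies in $\Gg_{e-1}$, so
Lemma~\ref{lem:nbhd}(i) gives $\sigma F=P\otimes\sigma G$. Taking adjoints,
$[\sigma,F]=P\otimes[\sigma,G]$. With $L_j$ the projector onto layer $j$,
\[
  \|[\sigma,G]\|^2=2\sum_{j=1}^e(f_{j-1}-f_j)^2\|L_j\sigma L_{j-1}\|^2
  \le2\sum_{j=1}^e(f_{j-1}-f_j)^2N_j .
\]
As $\|F\|^2=K\sum_jf_j^2N_j$, this proves~\eqref{eq:dirichlet}.

If $\rho>e$, then~\eqref{eq:weight} follows from $\bar w(F)\le n$. Otherwise take
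$\theta=2^{(1+\rho)/e}$ and $f_j=\theta^{e-j}-1$. Then $f_0\ge2^\rho$ and
\[
  (f_{j-1}-f_j)^2=(\theta-1)^2(f_j+1)^2\le2(\theta-1)^2(f_j^2+1).
\]
Put $\Sigma=\sum_{j\ge1}f_j^2N_j$. Since $\sum_{j=1}^eN_j\le(2^\rho-1)R$ and $f_j\le f_0$,
\[
  \frac{\Sigma}{f_0^2R+\Sigma}\le1-2^{-\rho},\qquad
  \frac{\sum_{j=1}^eN_j}{f_0^2R+\Sigma}\le\frac{2^\rho-1}{4^\rho}\le1-2^{-\rho}.
\]
Hence $\bar w(F)\le3n(\theta-1)^2\min(1,\rho)$. Now $(1+\rho)/e\le2$ gives
$\theta-1\le\frac32(1+\rho)/e$, and $(1+\rho)^2\min(1,\rho)\le4\max(\rho,\rho^2)$.
\end{proof}

\begin{lemma}[Isoperimetry]\label{lem:iso}
There is an absolute constant $\beta>0$ such that every nonempty $B\subseteq\{0,1\}^\ell$
with $\mu(B^{+e})\le1/2$ satisfies
\[
  \sqrt{\log(1/\mu(B))}-\sqrt{\log(1/\mu(B^{+e}))}\ge\beta e/\sqrt\ell .
\]
\end{lemma}

\begin{proof}
For $S\subseteq\{0,1\}^\ell$ of density $\nu$, let $h_S(x)$ be the number of neighbors of $x$
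outside $S$ if $x\in S$, and zero otherwise. Talagrand~\cite{Talagrand} proved
\[
  \mathbb E\sqrt{h_S}\ge\alpha\,\nu(1-\nu)\sqrt{\log\tfrac1{\nu(1-\nu)}}
\]
with an absolute constant $\alpha>0$, which we take to be at most one. Let
$\mu(B)=2^{-u}$ and $\mu(B^{+1})=2^{-u'}$, where $1\le u\le\ell$. We apply the inequality to
the complement of $B$ and use $h_S\le\ell$. This gives
$2^{u-u'}\ge1+\frac\alpha2\sqrt{u/\ell}$, so $u-u'\ge\frac\alpha2\sqrt{u/\ell}$ and
$\sqrt u-\sqrt{u'}\ge\alpha/(4\sqrt\ell)$. Repeat this $e$ times.
\end{proof}

We use two further standard facts. By the classical and quantum
Gilbert--Varshamov bounds~\cite{CRSS}, there is an absolute constant $\gamma\in(0,1)$ with
the following property. Whenever $1\le k\le\gamma m$, there are a binary linear $[m,2k]$
code and an $[\![m,k]\!]$ stabilizer code, both of distance at least $\gamma m$.
Next, $\mathbb EY_b^2=b$ and $\mathbb EY_b^4\le3b^2$, so the Paley--Zygmund inequality gives
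\begin{equation}\label{eq:PZ}
  \Pr(Y_{4h^2}\ge h)\ge3/32>2^{-4}\qquad(h\ge1).
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{The case \texorpdfstring{$c=0$}{c = 0}: codes violating the bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Up to a phase, block $(a,a')$ of $V^\dagger E_wV$ is $V_0^\dagger E_{a+a'+w}V_0$. It acts
trivially on the logical qubits if and only if $a+a'+w\notin\Ll$. As $\Ll+\Cc=\Ll$,
this gives the claim about~\eqref{eq:KL}. For $w=0$ and distinct representatives,
$a+a'$ lies in neither $\Cc$ nor $\Ll$. The block then vanishes, so $V$ is an isometry.
Finally $R=2^r|A|/|\Cc|$ and $\dim\Cc=n-k+r$, so $KR/2^n=4^k|A|/4^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:maj}]
Let $\xi_i$ and $\zeta_j$ be the vectors of $\bar X_i$ and $\bar Z_j$. They are linearly
independent, and we let $\Cd$ be their span. The hull is spanned by the sums
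$\xi_i+\xi_{i'}$ and $\zeta_j+\zeta_{j'}$, so $k=1$. The functions
\[
  y(w)=\sum_i(-1)^{\langle w,\xi_i\rangle},\qquad y'(w)=\sum_j(-1)^{\langle w,\zeta_j\rangle}
\]
are invariant under $\Cc$. For $1\le h\le\min(a,b)$ let
$A_h=\{w\mid y(w)\ge h,\ y'(w)\ge h\}$.

A vector $v\in\Ll$ is orthogonal to the hull. So $\langle v,\xi_i\rangle$ does not depend on
$i$, and $\langle v,\zeta_j\rangle$ does not depend on $j$. They do not both vanish, since
$v\notin\Cc$. Adding $v$ therefore reverses the sign of $y$ or of $y'$. A change on one
qubit moves each of these by at most two, so $d(A_h)\ge h$.

For uniform $w$, the values $y$ and $y'$ are independent and distributed as $Y_a$ and
$Y_b$. Lemma~\ref{lem:union} with $h=d$ gives the redundancy. For the last claim, $Y_b$
takes at most $d$ values in $(-d,d)$, each with probability at most $b^{-1/2}$.
\end{proof}

\begin{lemma}[Concatenation]\label{lem:concat}
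Let $m,h\ge1$ be integers with $16mh^4\le n$, and let $1\le k\le\gamma m$. There is a union
code on $n$ qubits with $k$ logical qubits, $d(A)\ge\gamma mh$ and $\rho\le8m$.
\end{lemma}

\begin{proof}
Extra qubits can be added to the gauge system without changing $d(A)$ or $\rho$, so
assume $n=16mh^4$. Take $m$ square grids of side $4h^2$, and let $\Cc_0$ be the direct
sum of their gauge groups. The first row and first column of each grid define a
symplectic embedding $\iota\colon\F_2^{2m}\to\Cc_0^\perp$, and
$\Cc_0^\perp=\mathrm{Hull}(\Cc_0)\oplus\iota(\F_2^{2m})$.

Let $S\le\F_2^{2m}$ be the stabilizer of an $[\![m,k]\!]$ code of distance at least
$\gamma m$, and put $\Cc=\Cc_0+\iota(S)$. Then $\Cd=\mathrm{Hull}(\Cc_0)+\iota(S^\perp)$. There are
thus $k$ logical qubits, and $\Ll=\Cc_0+\iota(S^\perp\setminus S)$. Let $A=A_h^m+\iota(S)$.

Every vector in $A+A+\Ll$ can be written as $a+a'+v$ with $a,a'\in A_h^m$ and $v\in\Ll$.
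On at least $\gamma m$ grids, $v$ restricts to a nontrivial logical operator of the grid,
and there $a+a'+v$ has weight at least $h$. Finally
$2^{-\rho}\ge\mu(A_h)^m\ge2^{-8m}$ by~\eqref{eq:PZ}.
\end{proof}

\begin{lemma}[Trading distance for redundancy]\label{lem:scale}
Let $A$ define a union code of redundancy $\rho$, and let $d(A)>2J(d-1)$ for an integer
$J\ge1$. For the same $\Cc$ there is a set $A'$ with $d(A')\ge d$ and redundancy at most
$\rho/J$.
\end{lemma}

\begin{proof}
The sets $B_j=A^{+j(d-1)}$ are invariant under $\Cc$, and $d(B_j)\ge1$ for $j\le J$. The
$4^k$ translates of $B_j$ by $\Nn/\Cc$ are therefore disjoint, and
$|B_J|\le4^{n-k}=2^\rho|B_0|$. So some $j<J$ has $|B_j|/|B_{j+1}|\ge2^{-\rho/J}$.

Order the vectors $z\in\F_2^{2n}$ uniformly at random. For each $w$ let $z(w)$ be the
first $z$ with $w+z\in B_{j+1}+\Nn$, and set
\[
  A'=\{w\mid w+z(w)\in B_j\}.
\]
The vector $z(w)$ depends only on $w+\Nn$, so $A'+\Cc=A'$. The vector $w+z(w)$ is uniform
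on $B_{j+1}+\Nn$, so $\Pr(w\in A')=|B_j|/(4^k|B_{j+1}|)$. For some order, then,
$4^k\mu(A')\ge2^{-\rho/J}$.

Suppose that $w,w'\in A'$ and $v\in\Ll$ satisfy $\wt(w+w'+v)<d$. By symmetry assume that
$z=z(w)$ does not come after $z(w')$. As $w+z\in B_j$, we have $w'+z+v\in B_{j+1}$. Hence
$w'+z\in B_{j+1}+\Nn$, which forces $z(w')=z$. Now both $w'+z$ and $w'+z+v$ lie in
$B_{j+1}$, contrary to $d(B_{j+1})\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=(k/n)^{1/4}+(d/n)^{1/3}$ and $\kappa=(\gamma/64)^{1/3}$. For small $\varepsilon_0$ we have
$\eta\le\kappa$, so $h=\lfloor\kappa/\eta\rfloor\ge\kappa/(2\eta)$. Since
$n/(16h^4)\ge k/(16\kappa^4)\ge1$, the integer $m=\lfloor n/(16h^4)\rfloor$ is at least
$n/(32h^4)$. Consequently
\[
  \gamma m\ge\frac{\gamma k}{32\kappa^4}\ge k,\qquad
  \gamma mh\ge\frac{\gamma n}{32h^3}\ge\frac{\gamma d}{32\kappa^3}=2d .
\]
Apply Lemma~\ref{lem:concat}, and then Lemma~\ref{lem:scale} with
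$J=\lfloor\gamma mh/(2d)\rfloor\ge\gamma mh/(4d)$. The resulting redundancy is at most
$8m/J\le32d/(\gamma h)\le64\,d\eta/(\gamma\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Embed $\Gg_t$ in $\CC^{2^{n-k}}$ and extend the identification of Lemma~\ref{lem:nbhd} to a
unitary $W\colon\CC^K\otimes\CC^{2^{n-k}}\to(\CC^2)^{\otimes n}$. The maximally mixed state of
the ancillas is a mixture in which a state on $\Gg_0$ has weight $2^{-\rho}$. On that
part each Kraus operator acts only on the second factor, by
Lemma~\ref{lem:nbhd}(i).
\end{proof}

\subsection{The case \texorpdfstring{$c=0$}{c = 0}: upper bound on the violation}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Order the computational basis lexicographically. For a subspace $\mathcal S$ let
$\mathrm{in}(\mathcal S)$ be the set of strings that come first in the support of some
nonzero vector of $\mathcal S$. Gaussian elimination gives
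$|\mathrm{in}(\mathcal S)|=\dim\mathcal S$. Suppose that a vector has first string $x$, and that
$y$ differs from $x$ only in position $s$. Applying $|y_s\rangle\langle x_s|$ to qubit $s$
gives a vector with first string $y$. Hence
$\mathrm{in}(\Gg_t)\supseteq\mathrm{in}(\Gg_0)^{+t}$.

The set $\mathrm{in}(\Gg_0)$ has density $2^{-k-\rho}$, and $\mathrm{in}(\Gg_t)$ has density at most
$2^{-k}\le1/2$. Lemma~\ref{lem:iso} gives $\sqrt{k+\rho}\ge\sqrt k+\beta t/\sqrt n$, so
$\rho\ge2\beta t\sqrt{k/n}$. This is the first claim, and for $d\le4$ it implies the second.

For $d\ge5$ let $e=\lfloor(d-1)/4\rfloor\ge d/8$. Take $F=P\otimes G$ as in~\eqref{eq:weight},
with $P$ traceless. By Lemma~\ref{lem:nbhd}(ii), $\Tr(FE)=0$ for every Pauli operator $E$
of weight less than $d-2e$. So $\bar w(F)\ge d/2$, and~\eqref{eq:weight} gives
\[
  \max(\rho,\rho^2)\ge\frac{d^3}{3456\,n}.
\]
For $d^3\ge n$ it follows that $\rho\ge\sqrt{d^3/n}\,/3456$.
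\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
For small $k/n$ and $d/n$, Theorem~\ref{thm:upper} gives $\rho<d\le2(d-1)$, which is (i).
It also gives $\rmin=o(d)$ when $k+d=o(n)$. Conversely, let $\rmin=o(d)$. The first bound
of Theorem~\ref{thm:lower} gives $k/n\to0$, and hence $n\to\infty$. The second gives
$d/n\to0$ along the terms with $d\ge n^{1/3}$, and the other terms have $d/n<n^{-2/3}$.
\end{proof}

\subsection{The case \texorpdfstring{$c=0$}{c = 0}: union codes}\label{app:unionlower}

\begin{proof}[Proof of Theorem~\ref{thm:unionlower}]
\emph{(i) A vector of $\Ll$ of low weight.} Let $x,z\in\Cd$ represent $X$ and $Z$ on the
first logical qubit of $V_0$, and let $P$ be this logical $Z$. Let $\Qq_\pm$ be the parts of
$\Qq$ on which $P=\pm1$. By the definition of $V$, each is a sum of joint eigenspaces of
the commuting operators $E_u$, $u\in\Hull+\langle z\rangle$, and $E_x$ exchanges them. Pauli
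operators permute these eigenspaces and commute with $E_x$ up to sign. Both
statements therefore also hold for the spaces $\Qq_\pm^{+j}$, whose projectors we call
$\Pi_{\pm,j}$.

Take $F=P\otimes G$ as in~\eqref{eq:weight}, with $e=t$. Then
\[
  F=\sum_{j<t}(f_j-f_{j+1})(\Pi_{+,j}-\Pi_{-,j}).
\]
So $F$ is a combination of the $E_u$ with $u\in\Hull+\langle z\rangle$, and it anticommutes with
$E_x$. Only vectors of $z+\Hull\subseteq\Ll$ can occur. Some $v\in\Ll$ thus has weight
\begin{equation}\label{eq:short}
  \ell\le\bar w(F)\le27\,n\max(\rho,\rho^2)/t^2 .
\end{equation}

\emph{(ii) Isoperimetry on its support.} Choose a hyperplane $\Nn'$ of $\Nn$ that contains
$\Cc$ but not $v$. The set $B=A+\Nn'$ is a disjoint union of $4^k/2$ translates of $A$, so
$\mu(B)=2^{-1-\rho}$. As $v+\Nn'\subseteq\Ll$, the sets $B$ and $B+v$ are at distance at least
$d$.

Split $\F_2^{2n}$ into cosets of the span of the $\ell$ single-qubit components of $v$. Each
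coset is an isometric copy of $\{0,1\}^\ell$ and is preserved by adding $v$. In one of them
$B$ has a part $B'$ of density at least $2^{-1-\rho}$. Within this cube, the neighborhood of
$B'$ of radius $t$ is disjoint from its translate by $v$, so its density is at most $1/2$.
Lemma~\ref{lem:iso} gives
\[
  \beta t/\sqrt\ell\le\sqrt{1+\rho}-1\le\min(\rho,\sqrt\rho).
\]
Squaring and using~\eqref{eq:short},
\[
  \rho^3=\min(\rho,\rho^2)\max(\rho,\rho^2)\ge\frac{\beta^2t^4}{27\,n}.
\]
The matching upper bound is Theorem~\ref{thm:upper}, because $k\le d^{4/3}n^{-1/3}$ is
equivalent to $(k/n)^{1/4}\le(d/n)^{1/3}$.
\end{proof}

\subsection{The case \texorpdfstring{$c<k$}{c < k}}\label{app:few}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Put $J=\lfloor2\rho\rfloor+1$ and $w=\lfloor t/(2J)\rfloor$. Then
$d\le2t+2\le4J(w+1)\le8(1+\rho)(w+1)$, so it suffices to prove $w^3\le n$. Suppose that
$w^3>n$.

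\emph{(i) Logical operators of low weight.} Since $R_t\le2^\rho R_0$, there is a $j$ with
$j+2w\le t$ and $R_{j+2w}\le2^{\rho/J}R_j\le\sqrt2\,R_j$. In Lemma~\ref{lem:smooth} take
$e=j+w$, let $f_i=1$ for $i\le j$, and let $f_i$ decrease linearly from there to $f_e=0$.
For each of the $4^k$ logical Pauli operators $P$, the operator $F_P=P\otimes G$ has
$\|F_P\|^2\ge KR_j$. By~\eqref{eq:dirichlet},
\[
  \bar w(F_P)\le\frac{3n}{4}\cdot\frac{\sqrt2-1}{w^2}<\frac w2 .
\]
Let $F_P'$ keep the terms of $F_P$ of weight at most $w$. Markov's inequality gives
\begin{equation}\label{eq:half}
  \Tr(F_PF_P')=\|F_P'\|^2\ge KR_j/2 .
\end{equation}

\emph{(ii) A count of dimensions.} Let $O_1,\dots,O_{4^c}$ be the Pauli operators of the
receiver. Let $\Mm$ be the space of linear maps on $\CC^K$ of the form
\[
  \psi\mapsto\sum_iO_i(\psi\otimes g_i),\qquad g_i\in\Gg_{j+2w},
\]
and let $\Pi$ project onto $\Mm$ in the Hilbert--Schmidt inner product. Then
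$\dim\Mm\le\sqrt2\cdot4^cR_j$.

Let $g$ run over an orthonormal basis of $\Gg_{j+w}$ consisting of eigenvectors of $G$.
For an operator $T$ write $T[g]$ for the map $\psi\mapsto T(\psi\otimes g)$. By
Lemma~\ref{lem:nbhd}(i), $F_P'[g]\in\Mm$. As $F_P$ vanishes outside $\CC^K\otimes\Gg_{j+w}$, the
Cauchy--Schwarz inequality gives
\[
  \Tr(F_PF_P')=\sum_g\Tr\bigl(F_P[g]^\dagger F_P'[g]\bigr)
  \le\Bigl(\sum_g\|\Pi F_P[g]\|^2\Bigr)^{1/2}\|F_P'\| .
\]
By~\eqref{eq:half}, $\sum_g\|\Pi F_P[g]\|^2\ge KR_j/2$ for every $P$.

The maps $F_P[g]\colon\psi\mapsto P\psi\otimes Gg$ are mutually orthogonal as $P$ and $g$ vary,
and their squared norms are at most $K$. Summing over $P$ therefore gives
\[
  4^k\,KR_j/2\le K\dim\Mm\le\sqrt2\cdot4^c\,KR_j .
\]
So $4^{k-c}\le2\sqrt2$, which is impossible for $c<k$.
\end{proof}

\subsection{The case \texorpdfstring{$c=k$}{c = k}}\label{app:ea}

\begin{proof}[Proof of Theorem~\ref{thm:ea}]
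\emph{(i) Lower bound.} This step follows the transportation argument of~\cite{DMTL}
and holds for every $c$. Let $\Qq_\pm$ be the parts of $\Qq$ on which the first logical $Z$
equals $\pm1$, and let $\omega_\pm$ be their maximally mixed states. Let $\Pi_j$ project onto
$\Qq_+^{+j}$ and put $H=\sum_{j=0}^{d-1}\Pi_j$. Then $\Tr H\omega_+=d$, and $\Tr H\omega_-=0$
by~\eqref{eq:KL}.

For a single-qubit Pauli operator $\sigma$ of the sender, $\sigma\Pi_j\sigma\le\Pi_{j+1}$. Hence
$\sigma H\sigma\le H+I$, and conjugation by $\sigma$ gives $H\le\sigma H\sigma+I$. If $\mathcal D_s$
completely depolarizes qubit $s$, then $H-\mathcal D_s(H)$ has operator norm at most one.

Let $\omega_0$ be either of $\omega_\pm$ and put $\omega_s=\mathcal D_s(\omega_{s-1})$. The receiver's qubits
are maximally mixed in $\omega_0$, so $\omega_n$ is maximally mixed on all $n+c$ qubits. The
relative entropy of $\omega_{s-1}$ with respect to $\omega_s$ is the increase of entropy
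$\delta_s=S(\omega_s)-S(\omega_{s-1})$, and $\sum_s\delta_s=1+\rho$. Since $\mathcal D_s$ is self-adjoint
and annihilates $\omega_{s-1}-\omega_s$, Pinsker's inequality gives
\[
  |\Tr H(\omega_{s-1}-\omega_s)|
  =\bigl|\Tr\bigl(H-\mathcal D_s(H)\bigr)(\omega_{s-1}-\omega_s)\bigr|\le\sqrt{2\delta_s\ln2}.
\]
Summing over $s$ for both choices of $\omega_0$ gives $d\le2\sqrt{2n(1+\rho)\ln2}$, so
$d^2\le6n(1+\rho)$. For $c=k$ we also have $\rho\ge2k\ge2$, and therefore
$\rho=\Omega(k+d^2/n)$.

\emph{(ii) Construction.} Let
\[
  m=\bigl\lceil\max\{k/\gamma,\ 16d^2/(\gamma^2n)\}\bigr\rceil,\qquad h=\lceil d/(\gamma m)\rceil .
\]
Either $h=1$ or $h\le2d/(\gamma m)$. For small $\varepsilon_0$, both cases give $4mh^2\le n$. Choose
$m$ disjoint blocks of $4h^2$ positions. For $x\in\{0,1\}^n$ let $y_i(x)$ be the sum of
$(-1)^{x_s}$ over block $i$. For each word $u$ of a binary $[m,2k]$ code of distance at
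least $\gamma m$ let
\[
  B_u=\{x\mid(-1)^{u_i}y_i(x)\ge h\text{ for all }i\}.
\]
These $4^k$ sets are at mutual distance at least $\gamma mh\ge d$. They have a common size
$R$, and $R\ge2^{n-4m}$ by~\eqref{eq:PZ}. Write $B_u=\{x_{u,1},\dots,x_{u,R}\}$.

Index by the words $u$ the Bell basis $\Phi_u$ of the logical qubits and the sender's $k$
halves. Let $U$ send $\Phi_u\otimes|g\rangle$ to $|x_{u,g}\rangle$. The teleportation identity gives
\[
  V(\psi\otimes|g\rangle)=2^{-k}\sum_u|x_{u,g}\rangle\otimes P_u\psi
\]
with Pauli operators $P_u$. An error $E$ of weight less than $d$ has no matrix elements
between different sets $B_u$. Hence
\[
  \langle V(\psi\otimes g)|E|V(\psi'\otimes g')\rangle
  =\langle\psi|\psi'\rangle\,4^{-k}\sum_u\langle x_{u,g}|E|x_{u,g'}\rangle ,
\]
which is~\eqref{eq:KL}. The redundancy is $n-\log R\le4m=O(k+d^2/n)$.
\end{proof}

\section{Examples and comparisons}\label{app:ex}

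Table~\ref{tab:ex} evaluates Proposition~\ref{prop:maj}. Its first row is the eight-qubit
code of Sec.~\ref{sec:main}. The second is a $\code{15,2,1536,3}$ code, which corrects one
error, while~\eqref{eq:singleton} allows $R\le1024$. The last row has distance four and
less than one qubit of redundancy. For $a=b=d$ the construction returns the
Bacon--Shor code, with $\rho=2(d-1)$.

\begin{table}[htbp]
\centering
\caption{Majority codes with one logical qubit and no pairs.}
\label{tab:ex}
\begin{tabular}{cccccc}
\toprule
Grid & $n$ & $d$ & $2^{-\rho}$ & $\rho$ & Bound for stabilizer codes\\
\midrule
$2\times4$ & $8$ & $2$ & $5/16$ & $1.68$ & $\rho\ge2$\\
$3\times5$ & $15$ & $3$ & $3/32$ & $3.42$ & $\rho\ge4$\\
$9\times9$ & $81$ & $3$ & $(65/128)^2$ & $1.96$ & $\rho\ge4$\\
$100\times100$ & $10^4$ & $4$ & $0.584$ & $0.78$ & $\rho\ge6$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}
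\bibitem{KL} E.~Knill and R.~Laflamme, Theory of quantum error-correcting codes, Phys. Rev. A \textbf{55}, 900 (1997).
\bibitem{Rains} E.~M. Rains, Nonbinary quantum codes, IEEE Trans. Inf. Theory \textbf{45}, 1827 (1999).
\bibitem{BDH} T.~Brun, I.~Devetak and M.-H. Hsieh, Correcting quantum errors with entanglement, Science \textbf{314}, 436 (2006).
\bibitem{KLP} D.~Kribs, R.~Laflamme and D.~Poulin, Unified and generalized approach to quantum error correction, Phys. Rev. Lett. \textbf{94}, 180501 (2005).
\bibitem{Poulin} D.~Poulin, Stabilizer formalism for operator quantum error correction, Phys. Rev. Lett. \textbf{95}, 230504 (2005).
\bibitem{HDB} M.-H. Hsieh, I.~Devetak and T.~Brun, General entanglement-assisted quantum error-correcting codes, Phys. Rev. A \textbf{76}, 062313 (2007).
\bibitem{GHW} M.~Grassl, F.~Huber and A.~Winter, Entropic proofs of Singleton bounds for quantum error-correcting codes, IEEE Trans. Inf. Theory \textbf{68}, 3942 (2022).
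\bibitem{Grassl} M.~Grassl, Entanglement-assisted quantum communication beating the quantum Singleton bound, Phys. Rev. A \textbf{103}, L020601 (2021).
\bibitem{BWK} J.-H. Baek, B.-S. Won and J.-L. Kim, Validity and maximum violation of the entanglement-assisted quantum Singleton bound for linear stabilizer codes, arXiv:2611.32126 (2026).
\bibitem{AKS} S.~A. Aly, A.~Klappenecker and P.~K. Sarvepalli, Subsystem codes, arXiv:quant-ph/0610153 (2006).
\bibitem{KS} A.~Klappenecker and P.~K. Sarvepalli, On subsystem codes beating the Hamming or Singleton bound, Proc. R. Soc. A \textbf{463}, 2887 (2007), arXiv:quant-ph/0703213.
\bibitem{Sarvepalli} P.~K. Sarvepalli, Quantum stabilizer codes and beyond, Ph.D. thesis, arXiv:0810.2574 (2008).
\bibitem{GrasslBeth} M.~Grassl and T.~Beth, A note on non-additive quantum codes, arXiv:quant-ph/9703016 (1997).
\bibitem{SHB} J.~Shin, J.~Heo and T.~A. Brun, Codeword-stabilized quantum codes on subsystems, Phys. Rev. A \textbf{86}, 042318 (2012).
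\bibitem{DKV} G.~Dauphinais, D.~W. Kribs and M.~Vasmer, Stabilizer formalism for operator algebra quantum error correction, Quantum \textbf{8}, 1261 (2024).
\bibitem{AHHH} R.~Alicki, M.~Horodecki, P.~Horodecki and R.~Horodecki, On thermal stability of topological qubit in Kitaev's 4D model, Open Syst. Inf. Dyn. \textbf{17}, 1 (2010).
\bibitem{Harper} L.~H. Harper, Optimal numberings and isoperimetric problems on graphs, J. Combin. Theory \textbf{1}, 385 (1966).
\bibitem{KORW} G.~Kindler, R.~O'Donnell, A.~Rao and A.~Wigderson, Spherical cubes and rounding in high dimensions, in Proc. 49th IEEE FOCS (2008), p.~189.
\bibitem{AlonKlartag} N.~Alon and B.~Klartag, Economical toric spines via Cheeger's inequality, J. Topol. Anal. \textbf{1}, 101 (2009).
\bibitem{Talagrand} M.~Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, Geom. Funct. Anal. \textbf{3}, 295 (1993).
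\bibitem{MO} A.~Montanaro and T.~J. Osborne, Quantum boolean functions, Chicago J. Theoret. Comput. Sci. \textbf{2010}, Article~1.
\bibitem{DMTL} G.~De~Palma, M.~Marvian, D.~Trevisan and S.~Lloyd, The quantum Wasserstein distance of order 1, IEEE Trans. Inf. Theory \textbf{67}, 6627 (2021).
\bibitem{NielsenPoulin} M.~A. Nielsen and D.~Poulin, Algebraic and information-theoretic conditions for operator quantum error correction, Phys. Rev. A \textbf{75}, 064304 (2007).
\bibitem{CML} B.~Criger, O.~Moussa and R.~Laflamme, Quantum error correction with mixed ancilla qubits, Phys. Rev. A \textbf{85}, 044302 (2012).
\bibitem{KLV} E.~Knill, R.~Laflamme and L.~Viola, Theory of quantum error correction for general noise, Phys. Rev. Lett. \textbf{84}, 2525 (2000).
\bibitem{CRSS} A.~R. Calderbank, E.~M. Rains, P.~W. Shor and N.~J.~A. Sloane, Quantum error correction and orthogonal geometry, Phys. Rev. Lett. \textbf{78}, 405 (1997).
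\end{thebibliography}

\end{document}
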